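# Temporal Bin Packing with Cluster Constraints: The Exact Threshold for Small Groups of Identical Items with k Demand Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Temporal Bin Packing Problem in which bins form racks and the coexisting items of a placement group must share a rack. For one item type and small groups, we determine its approximability in terms of the number $k$ of peaks in the demand of a group. Suppose that no group ever occupies more than a fraction $\alpha=(\varepsilon/k)^{O(1)}$ of a rack and that the total demand never exceeds $(1-\varepsilon)q$ racks. Then a packing into $k(q-1)+1$ racks can be found in polynomial time. The fraction $\alpha$ does not depend on the time horizon, the number of items or the number of racks. For all $k,q\ge2$, it is NP-hard to save one more rack, even if $q$ racks suffice and the groups are arbitrarily small. Hence the best asymptotic approximation ratio tends to exactly $k$ as the groups become small, unless P = NP. We also give $O(k)$-approximation algorithms for arbitrary item weights, when each group has at most $k$ batches and occupies at most a suitable constant fraction of a rack of at least two bins.

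**Keywords:** Temporal Bin Packing · Placement groups · Virtual machines · Approximation algorithms · Inapproximability · Iterated rounding

## 1 Introduction

In the Temporal Bin Packing Problem (TBPP) [5, 8], each item occupies a bin during a given time interval, and the number of bins is to be minimized. The problem models the placement of virtual machines on servers. It admits an asymptotic $(2+\varepsilon)$-approximation [12], and it is easy when all items have the same weight.

Borisovsky, Eremeev, Panin and Sakhno [4] added the *cluster* constraint used in cloud computing. Servers form racks, machines are requested in batches, and the machines of a placement group that run at the same time must be in one rack. They proved that this problem is NP-hard for a single item type and that, for arbitrary weights, even finding a feasible solution is NP-hard. They asked for special cases with constant-factor approximation algorithms.

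General packing methods give guarantees that depend on the time horizon $T$. A group is a vector with $T$ coordinates, and vector bin packing has no ratio independent of the dimension unless P = NP [6, 15]. Random assignment to $R$ racks is nearly optimal, but its analysis needs groups of relative size $O(\varepsilon^2/\log(RT))$.

We show that the relevant parameter is the number $k$ of *peaks* in the demand of a group, that is, the number of times the group grows and then shrinks. It is at most the number of batches in the group. For one item type we prove the following.

- Groups of relative size at most $(\varepsilon/k)^{O(1)}$ with total demand at most $(1-\varepsilon)q$ racks can be packed into $k(q-1)+1$ racks in polynomial time (Theorem 1).
- For $k,q\ge2$, it is NP-hard to pack into $k(q-1)$ racks an instance that fits into $q$ racks. This holds for arbitrarily small groups and total demand arbitrarily close to $q-1$ (Theorem 3).

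So the cluster constraint costs asymptotically nothing for small groups with one peak, and a factor of exactly $k$ in the worst case for small groups with $k$ peaks. A simpler algorithm handles larger groups with at most $k$ batches, at the cost of a constant factor (Theorem 2). Both algorithms extend to arbitrary weights with a further constant-factor loss (Corollary 4).

The closest earlier results concern colorings. Intersection graphs of unions of $k$ intervals can be colored within a factor $2k$ of the optimum [2, 11]. The Union Lemma of Damásdi and Pálvölgyi [7] properly colors a union of $k$ polychromatically $(k+1)$-colorable hypergraphs with $k+1$ colors, which is an analogue of our bound for $q=2$.

We use several known ideas. Lemma 1 and Theorem 2 build on the Perron–Frobenius weighting used to partition nonnegative matrices and digraphs, which goes back to Ball (see [1, 9, 13]). Our rounding step is the method of Beck and Fiala [3]. The reduction starts from a theorem of Guruswami and Lee [10]. It uses a tree in the spirit of Pach, Tardos and Tóth [14] and a diagonal argument like the one showing that the Union Lemma is sharp. The main new ingredient is a feedback rule that keeps rounding errors from accumulating over an unbounded number of time scales.

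Section 2 states the problems. Section 3 presents the algorithms. Section 4 proves the matching hardness result and derives the approximation ratios. Section 5 concludes.

## 2 Problem Statements

We follow the model of [4]. The time moments are $1,\dots,T$. Each item has a weight and an interval of moments during which it stays in one bin. A bin has capacity $W$, and a rack has $C$ bins. The items are partitioned into groups, and an item without a placement constraint forms a group by itself. At each moment, all existing items of a group must be in the same rack. A *batch* consists of items with the same starting moment.

We consider minimizing the number of racks or of bins. We also consider maximizing the number of batches placed, in order of arrival, on a given number of racks. Our algorithms keep each group in one rack for its whole life. In our hard instances this is forced.

Suppose that all items have weight $w$. Then a rack has $K=C\lfloor W/w\rfloor$ slots. The *profile* $f_g(t)$ of a group $g$ is the number of its items existing at moment $t$, divided by $K$. The *load* of a set of groups is the maximum over $t$ of the sum of their profiles, and $L$ denotes the load of all groups.

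A set of groups fits into one rack if and only if its load is at most 1: take the items in order of starting moments and put each into a free slot. Every solution uses at least $L$ racks and at least $CL$ bins.

**Definition 1.** *A profile is $\alpha$-small if its values are at most $\alpha$. It has at most $k$ peaks if $\{1,\dots,T\}$ can be cut into at most $k$ ranges, on each of which the profile is first nondecreasing and then nonincreasing.*

A group with at most $k$ batches has at most $k$ peaks. No restriction is placed on the number of items in a group or on their finishing times.

## 3 Approximation Algorithms

### 3.1 Small Groups

**Theorem 1.** *Let $k\ge1$ be an integer and $0<\varepsilon\le1/2$. There are $\alpha=(\varepsilon/k)^{O(1)}$ and a deterministic polynomial-time algorithm with the following property. Given an integer $q\ge1$ and $\alpha$-small profiles, each with at most $k$ peaks, of total load at most $(1-\varepsilon)q$, it assigns the profiles to $R=k(q-1)+1$ racks, each of load at most 1.*

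It suffices to obtain rack loads at most $1+\varepsilon$. The theorem then follows by applying that result with $\varepsilon/2$ to the profiles multiplied by $1+\varepsilon/2$. We may assume that $\varepsilon$ is rational and that $q$ is less than the number of groups.

The algorithm assigns groups from coarse time scales to fine ones. Rounding one scale causes a small error. These errors can add up, so later groups must avoid racks that are filling. Each peak rules out at most $q-1$ racks, which explains the value of $R$.

The difficulty is that a late group may have long, thin tails, for which earlier groups must leave room. We therefore keep a *forecast* of where each tail will go. Forecasts respond linearly to rounding errors, so the rounding step can control them as well.

We use the constants
$$D=\frac8\varepsilon,\quad \Gamma=2(k+1)(k+2),\quad \delta=\frac{\varepsilon}{50kD^2},\quad \eta=\frac{\delta^4}{16k^2D^3},$$
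$$\Lambda=\Big\lceil\frac{100k\Gamma D}{\delta^2}\Big\rceil,\quad \alpha=\frac{\eta^2}{512(k+1)\Gamma D\Lambda},\quad \eta_d=4^{-d}\eta\quad(d\ge0).$$

Vectors in $\mathbb R^R$ are indexed by racks. Inequalities, minima, absolute values and positive parts $x^+$ are coordinatewise. A scalar in a vector expression denotes a constant vector. For a set $S$ of racks, $x(S)=\sum_{c\in S}x_c$.

### 3.2 Layers and Time Scales

In each of the ranges of Definition 1, choose a maximum point of $f_g$. Call these points the *peaks* $p_{g,1},\dots,p_{g,k}$, repeating one if necessary. Slicing $f_g$ horizontally in each range gives
$$f_g=\sum_{e\in g}w_e\mathbf 1_{I_e},\qquad w_e>0,\qquad \sum_{e\in g}w_e\le k\alpha,$$
where each $I_e$ is an interval containing a peak of $g$. We call $e$ a *layer* of weight $w_e$ with *owner* $g(e)=g$, and write $e\ni t$ for $t\in I_e$. A layer has $k+2$ *marks*: the first and last moments of $I_e$ (its *ends*) and the $k$ peaks of its owner. Let $n_e(t)$ be the number of its marks at $t$.

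We give each moment a duration $\mu_t>0$ and write $\mu(J)=\sum_{t\in J}\mu_t$. Put
$$\operatorname{area}(g)=\sum_t\mu_tf_g(t),\qquad \ell(e)=\mu(I_e)+\operatorname{area}(g(e))/\alpha .$$

**Lemma 1.** *One can compute in polynomial time durations $\mu_t\ge1$ such that*
$$\sum_e n_e(t)\,w_e\,\ell(e)\le\Gamma q\,\mu_t\quad\text{for all }t.$$

*Proof.* The left side equals $(M\mu)_t$ for a nonnegative matrix $M$. The sum of column $t'$ of $M$ is
$$(k+2)\sum_e w_e\big(\mathbf 1_{I_e}(t')+f_{g(e)}(t')/\alpha\big)\le(k+2)(k+1)q=\Gamma q/2 .$$
Hence the linear system $\mu=\mathbf 1+M\mu/(\Gamma q)$ has the unique solution $\sum_{i\ge0}(M/(\Gamma q))^i\mathbf 1\ge\mathbf 1$. It satisfies $M\mu\le\Gamma q\mu$. □

Define the *level* of a layer and the *step* of a group by
$$\lambda(e)=\lfloor\log_\Lambda\ell(e)\rfloor,\qquad s(g)=\lfloor\log_\Lambda(\operatorname{area}(g)/\alpha)\rfloor .$$
The *lag* of $e$ is $\lambda(e)-s(g(e))\ge0$. By Lemma 1, for every set $J$ of moments and every integer $\sigma$,
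$$\text{the layers of level}\ge\sigma\text{ with a mark in }J\text{ weigh at most }\Gamma q\,\mu(J)\Lambda^{-\sigma}.\tag{1}$$
Also, for every group $g$,
$$\sum_{e\in g}w_e\ell(e)\le(k+1)\operatorname{area}(g)\le(k+1)\alpha\Lambda^{s(g)+1}.\tag{2}$$

Let $[p,t]$ be the set of moments between $p$ and $t$, inclusive, in either order. Put
$$N_s(p)=\{p\}\cup\{t:\mu([p,t])<\Lambda^{s+1}\}.$$
A layer of level $s$ that contains $p$ lies inside $N_s(p)$.

Finally, let $\omega_s(t)$ be the total weight of the layers of level $s$ containing $t$, and let
$$m_s(t)=(1-\varepsilon/2)q-\sum_{\sigma>s}\omega_\sigma(t).$$
Then $m_{s-1}=m_s-\omega_s$ and $m_s\ge\varepsilon q/2=4q/D$.

### 3.3 The Algorithm

The algorithm performs steps $s$ in decreasing order, from the largest level to the smallest $s(g)$. There are polynomially many steps. At step $s(g)$, the group $g$ receives a rack, represented by a unit vector $X_g$.

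**Forecasts.** For $s\le\lambda(e)$, the layer $e$ has a forecast $z_e(s)\in\mathbb R^R$ at the beginning of step $s$. The step changes it to $z_e(s-1)=z_e(s)+\Delta_e(s)$. Define
$$H_s(t)=1-\sum_{e\ni t,\ \lambda(e)>s}w_ez_e(s),\qquad r_s(t)=\frac{H_s(t)^+}{m_s(t)}.$$
Thus $H_s$ is the predicted free capacity, and $r_s$ shares it among the remaining weight. The *errors* of step $s$ are
$$E_{s,d}(t)=\sum_{e\ni t,\ \lambda(e)=s+d}w_e\Delta_e(s),\qquad E_s=\sum_{d\ge0}E_{s,d},\qquad F_s=\frac{qE_s}{m_{s-1}}.$$
Let $A_{s,d}$ be the part of $E_{s,d}$ due to layers with $s(g(e))=s$, and let $B_{s,d}=E_{s,d}-A_{s,d}$. For $s$ above the largest level, $H_s=1$ and $E_s=0$.

**Targets.** A *target* of $g$ created at step $a$ is the probability vector $v$ proportional to $\min_j r_{a+1}(p_{g,j})$. Its *truncation* at level $\sigma$ is
$$v^\sigma=\min\big(\{v\}\cup\{r_b(t):\ \sigma\le b\le a,\ t\in N_b(p_{g,j}),\ 1\le j\le k\}\big).$$
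So $v^\sigma$ is nondecreasing in $\sigma$, and $v^\sigma=v$ for $\sigma>a$.

**Epochs.** Each group divides the steps, from the first one down to $s(g)$, into its own *epochs*. It keeps an old target $u$, a new target $v$ and a $k\times R$ matrix $Z$.

At the beginning of an epoch, $v$ becomes the old target, a new target is created, and $Z$ is set to zero. In the first epoch, $u$ and $v$ are the same newly created target. Put
$$\psi=\frac{\sum_{j,c}Z_{j,c}^2}{\delta^3q},\qquad \varphi(y)=1-\big((1-y)^+\big)^2,\qquad\theta=\varphi(\psi).$$
At the end of a step $s>s(g)$, we add $F_s(p_{g,j})_c$ to every entry $Z_{j,c}$ with $|Z_{j,c}|<\delta$. If then $\psi\ge1$, the epoch ends.

The *plan* of a layer $e\in g$ at the beginning of step $s$, for $s(g)\le s\le\lambda(e)$, is
$$y_e(s)=(1-\theta)u^{\lambda(e)}+\theta v^{\lambda(e)}.$$
Since $\theta=1$ when an epoch ends, starting a new epoch does not change the plan. The first-order coefficients of $\theta$ in the errors $E_s(p_{g,j})_c$ are
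$$\kappa_{g,j,c}=\frac{2\varphi'(\psi)Z_{j,c}}{\delta^3m_{s-1}(p_{g,j})}\ \text{ if }|Z_{j,c}|<\delta,\qquad\kappa_{g,j,c}=0\ \text{ otherwise}.$$
As $0\le\varphi'\le2$ and $R\le kq$,
$$|\kappa_{g,j,c}|\le\frac{D}{\delta^2q},\qquad\sum_{j,c}|\kappa_{g,j,c}|\le\frac{k^2D}{\delta^2}.\tag{3}$$

**Bans.** A rack $c$ is *banned* for $g$ if the following holds for some $j$ and some $i\ge0$. Among the layers of lag $i$ and level at least $s(g)+2i+2$ that have an end in
$$N'_{g,j,i}=\{t:\mu([p_{g,j},t])<2\Lambda^{s(g)+i+1}\},$$
those assigned to $c$ weigh more than $2^{-i}\delta$. All these layers are assigned before step $s(g)$. Since $\mu(N'_{g,j,i})\le4\Lambda^{s(g)+i+1}$, (1) bounds the number of racks banned for $g$ by
$$k\sum_{i\ge0}\frac{4\Gamma q\Lambda^{-i-1}}{2^{-i}\delta}\le\frac{8k\Gamma q}{\delta\Lambda}\le\delta q.\tag{4}$$

**Step $s$** consists of the following operations.

1. Start the new epochs. Set $z_e(s)=y_e(s)$ for all layers of level $s$.
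2. For each $g$ with $s(g)=s$, obtain $\bar x_g$ from $(1-\theta)u^s+\theta v^s$ by setting the banned coordinates to zero. Put $x_g=\bar x_g/\|\bar x_g\|_1$.
3. For these groups, choose unit vectors $X_g$ supported in the support of $x_g$, by Lemma 7 below. For a layer $e\in g$ of level $s+d$, $d\ge0$, put
$$\Delta_e(s)=\begin{cases}0,&s(g)>s,\\ X_g-x_g,&s(g)=s,\\ \tau_e\,(v^{\lambda(e)}-u^{\lambda(e)}),&s(g)<s,\end{cases}$$
where
$$\tau_e=\sum_{j,c}\kappa_{g,j,c}\sum_{d'<d}E_{s,d'}(p_{g,j})_c .$$
4. Update the matrices $Z$.

A layer responds only to errors on strictly lower levels. Therefore operation 3 defines $\Delta_e(s)$ by recursion on $d$, as a linear function of the vectors $X_g-x_g$.

### 3.4 Analysis

We prove by induction that each step $s$ is well defined and has three properties.

- **(I)** Each target $v$ of $g$ created at step $s$ satisfies $v\le r_{s+1}(p_{g,j})\le D/(2q)$ for all $j$.
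- **(II)** If $s(g)=s$, then $\|\bar x_g\|_1\ge1-\varepsilon/(10D)$.
- **(III)** $|A_{s,d}(t)|\le\eta_d$ and $|E_{s,d}(t)|\le2\eta_d$ for all $d$ and $t$.

Assume that these hold for all steps before the current one. Lemmas 2–5 concern the quantities computed so far. Lemmas 3, 6 and 7 establish (I), (II) and (III) for the current step.

Properties (I) and (II) imply
$$\bar x_g\le x_g\le\bar x_g+\frac{\varepsilon}{10q}\le\frac Dq .\tag{5}$$
Property (III) implies
$$|E_s|\le3\eta,\qquad|F_s|\le D\eta,\qquad\sum_{d\ge0}\sum_{d'\ge d}2\eta_{d'}\le4\eta .\tag{6}$$
By (3), it also gives $|\tau_e|\le3k^2D\eta/\delta^2\le1$, and hence $\|\Delta_e(s)\|_1\le2$.

**Lemma 2.** *If $e\in g$ and $s(g)\le s\le\lambda(e)$, then $|z_e(s)-y_e(s)|\le\delta/q$.*

*Proof.* For any moment $p$ and any completed step $b$,
$$\|E_{b,d}(p)\|_2^2\le\|E_{b,d}(p)\|_\infty\|E_{b,d}(p)\|_1\le4\eta_d\,\omega_{b+d}(p).$$
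By the Cauchy–Schwarz inequality,
$$\sum_b\|E_b(p)\|_2^2\le\sum_b2\sum_d2^d\|E_{b,d}(p)\|_2^2\le16\eta q .$$
Let $\nu_b$ be the Euclidean norm of the increment of $Z$ at step $b$, divided by $\sqrt{\delta^3q}$. Since $|F_b|\le D|E_b|/4$,
$$\sum_b\nu_b^2\le kD^2\eta/\delta^3<1.\tag{7}$$

We have $\psi<1$ at the beginning of a step, so step $b$ changes $\psi$ by at most $2\nu_b+\nu_b^2\le3\nu_b$. The function $\varphi'$ is 2-Lipschitz and bounded by 2. Hence the increment of $\theta$ differs from $\sum_{j,c}\kappa_{g,j,c}E_b(p_{g,j})_c$ by at most $9\nu_b^2+2\nu_b^2$.

At step $b=\lambda(e)-d$, this sum differs from $\tau_e$ by at most $(k^2D/\delta^2)\sum_{d'\ge d}2\eta_{d'}$. By (6) and (7), the total difference between the increments of $\theta$ and the numbers $\tau_e$ is at most
$$11kD^2\eta/\delta^3+4k^2D\eta/\delta^2\le\delta/D .$$
The plan and the forecast are equal at step $\lambda(e)$. In each later step they move along the same vector $v^{\lambda(e)}-u^{\lambda(e)}$, whose coordinates are at most $D/(2q)$ in absolute value. The claim follows. □

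**Lemma 3.** *Every forecast satisfies $z_e\ge-\varepsilon/(8q)$. After the owner $g$ is assigned, $z_e\ge X_g-\varepsilon/(8q)$. Moreover, (I) holds for the current step.*

*Proof.* Let $S$ be any set of $q$ racks. Before $g$ is assigned, Lemma 2 gives $z_e\ge-\delta/q$ and $z_e(S)\le1+\delta$.

Afterwards $z_e=z_e(s(g))+X_g-x_g$. Write $y=y_e(s(g))$. By monotonicity of truncations, $y\ge\bar x_g$. Also $\|y\|_1\le1$, so (II) gives $\|y-\bar x_g\|_1\le\varepsilon/(10D)$. Lemma 2 and (5) now give
$$z_e\ge X_g-\frac{\delta+\varepsilon/10}{q},\qquad z_e(S)\le1+\delta+\frac{\varepsilon}{10D}.$$
In both cases $z_e\ge-\varepsilon/(8q)$ and $z_e(S)\le1+\varepsilon/8$.

It follows that $H_b(t)\le2$, so $r_b(t)\le D/(2q)$. It also follows that
$$H_b(t)(S)\ge q-(1+\varepsilon/8)\sum_{\sigma>b}\omega_\sigma(t)\ge m_b(t),$$
so $r_b(t)(S)\ge1$.

Associate with each rack $c$ an index $j$ minimizing $r_{s+1}(p_{g,j})_c$. There are $k(q-1)+1$ racks, so some $q$ of them have the same index. The coordinates of $\min_jr_{s+1}(p_{g,j})$ therefore sum to at least 1. Thus the target is well defined, and normalization does not increase any coordinate. □

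**Lemma 4.** *For every completed step $b$, we have $H_{b-1}\ge\min(H_b,0)-3\eta$. For $a\ge b$ and all $t,c$,*
$$q\,r_b(t)_c\ge q\,r_a(t)_c-\max_{b\le b'\le a}\ \sum_{\sigma=b'+1}^{a}F_\sigma(t)_c .\tag{8}$$

*Proof.* If $e\ni t$ has level $\sigma$, then $z_e(\sigma)=y_e(\sigma)\le r_\sigma(t)$ by truncation. Hence
$$H_{\sigma-1}(t)\ge H_\sigma(t)-\omega_\sigma(t)r_\sigma(t)-E_\sigma(t).$$
Since $\omega_\sigma\le m_\sigma$, the first claim follows.

If $H_\sigma(t)_c\ge0$, the same inequality reads
$$q\,H_{\sigma-1}(t)_c/m_{\sigma-1}(t)\ge q\,r_\sigma(t)_c-F_\sigma(t)_c .$$
If $H_\sigma(t)_c\ge0$ for all $b<\sigma\le a$, summing these inequalities gives (8). Otherwise, let $b'$ be the largest index in this range with $H_{b'}(t)_c<0$. Summing over $b'<\sigma\le a$ shows that the right side of (8) is nonpositive, so (8) holds again. □

**Lemma 5.** *If $t\in N_b(p)$, then*
$$|H_{b+1}(t)-H_{b+1}(p)|\le3\delta,\qquad|r_{b+1}(t)-r_{b+1}(p)|\le D\delta/q .$$

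*Proof.* Assume $t\ne p$ and let $J=[p,t]$. Only the layers of level at least $b+2$ that contain exactly one of $p,t$ contribute to the differences. Call them *crossing*. Each has an end in $J$, so by (1) they weigh at most $\Gamma q/\Lambda$ in total.

By Lemma 2, $z_e(b+1)$ is a vector with coordinates at most $D/q$ in absolute value, plus $X_{g(e)}-x_{g(e)}$ if the owner is already assigned. The first summands contribute at most $\Gamma D/\Lambda$. By (5), any collection of the terms $x_{g(e)}$ also contributes at most $\Gamma D/\Lambda$.

Fix a rack $c$ and a lag $i$. Among the crossing layers of lag $i$ already assigned to $c$, choose $e\in g$ of the smallest level $\sigma$. If there is none, lag $i$ contributes no terms $X$ in coordinate $c$. Otherwise, split the layers of lag $i$ by level.

- The levels below $\sigma$ contribute no terms $X$ in coordinate $c$.
- On a level $\sigma'$ with $\sigma\le\sigma'\le\sigma+i+1$, the terms $X-x$ sum to $A_{\sigma'-i,i}(t)-A_{\sigma'-i,i}(p)$, up to sign. These levels contribute at most $2(i+2)\eta_i$.
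- The interval $I_e$ meets $J$ and contains a peak $p_{g,j}$, so $J\subseteq N'_{g,j,i}$. The rack $c$ was not banned for $g$. Hence on the levels at least $\sigma+i+2=s(g)+2i+2$, the terms $X$ contribute at most $2^{-i}\delta$.

The total is at most
$$2\Gamma D/\Lambda+\sum_{i\ge0}\big(2(i+2)\eta_i+2^{-i}\delta\big)\le3\delta .$$
For the second claim, use $|m_{b+1}(t)-m_{b+1}(p)|\le\Gamma q/\Lambda$, $m_{b+1}\ge4q/D$ and $H_{b+1}\le2$. They bound the difference by $\big(3D\delta/4+\Gamma D^2/(8\Lambda)\big)/q\le D\delta/q$. □

**Lemma 6.** *Property (II) holds for the current step $s$.*

*Proof.* Let $s(g)=s$. Call a rack $c$ *frozen* if $|Z_{j,c}|\ge\delta$ for some $j$, either now or at the end of the previous epoch of $g$. Now $\psi<1$, and at the end of an epoch $\psi\le4$ by (7). So at most $5\delta q$ racks are frozen.

Let $v$ be either of the two targets of $g$, created at step $a$. The steps $a,\dots,s$ lie within the current and previous epochs. An entry of $Z$ that reaches absolute value $\delta$ is not changed again in its epoch. Thus, if $c$ is not frozen, all increments were added to $Z_{j,c}$ and it stayed in $(-\delta,\delta)$. Consequently
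$$\sum_{\sigma=b'+1}^aF_\sigma(p_{g,j})_c\le2\delta\qquad(s\le b'\le a).$$

Let $s\le b\le a$ and $t\in N_b(p_{g,j})$. Applying (8), Lemma 5, (8) again and (I), we get
$$\begin{aligned}q\,r_b(t)_c&\ge q\,r_{b+1}(t)_c-D\eta\\&\ge q\,r_{b+1}(p_{g,j})_c-D\delta-D\eta\\&\ge q\,r_{a+1}(p_{g,j})_c-2\delta-D\delta-2D\eta\ \ge\ q\,v_c-2D\delta .\end{aligned}$$
So truncation removes at most $2D\delta/q$ from a coordinate that is not frozen.

By (4), at most $6\delta q$ coordinates are frozen or banned, and each is at most $D/(2q)$. The total mass lost is at most $2kD\delta+3D\delta\le5kD\delta=\varepsilon/(10D)$. □

**Lemma 7.** *The vectors $X_g$ of the current step $s$ can be chosen in polynomial time so that (III) holds.*

*Proof.* The variables are $\xi_{g,c}=(X_g-x_g)_c$, where $s(g)=s$ and $(x_g)_c>0$. We define a system of linear forms in these variables, bound its columns, and round.

*The forms.* For each $d$, put $h_d=\eta_d\Lambda^{s+d}/(4\Gamma D)$. Partition the moments into blocks according to the value of $\lfloor\mu([1,t])/h_d\rfloor$. If a block $Y$ has first moment $t_0$ and last moment $t_1$, then $Y'=Y\setminus\{t_0\}$ satisfies $\mu(Y')<h_d$. An interval $I$ meets at most $\mu(I)/h_d+2$ blocks.

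For each $d$, each block $Y$ and each rack $c$, take the five forms
$$A_{s,d}(t_0)_c,\quad A_{s,d}(t_1)_c,\quad B_{s,d}(t_0)_c,\quad B_{s,d}(t_1)_c,\quad V_{Y,c}=\sum_e w_e\,\xi_{g(e),c}.$$
The last sum is over the layers of level $s+d$ with $s(g(e))=s$ and an end in $Y'$. Multiply each form by $4/\eta_d$.

*The columns.* Fix a variable $\xi_{g,c}$, and let $\zeta_e\in\mathbb R^R$ be its coefficient in $\Delta_e(s)$. Put
$$\Theta_d=\sum_{\lambda(e)=s+d}w_e\ell(e)\|\zeta_e\|_1,\qquad G_d(t)=\sum_{e\ni t,\ \lambda(e)=s+d}w_e\|\zeta_e\|_1 .$$
Then $\sum_t\mu_tG_d(t)\le\Theta_d$. By (2), the layers of $g$ contribute at most $\Theta=(k+1)\alpha\Lambda^{s+1}$ to $\Theta_d$. For any other layer of level $s+d$, (3) gives
$$\|\zeta_e\|_1\le\frac{2D}{\delta^2q}\sum_j\sum_{d'<d}G_{d'}(p_{g(e),j}).$$
Multiply by $w_e\ell(e)$, sum over $e$ and apply Lemma 1. This gives
$$\Theta_d\le\Theta+\frac{2\Gamma D}{\delta^2}\sum_{d'<d}\Theta_{d'},$$
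and hence $\Theta_d\le\Theta(1+2\Gamma D/\delta^2)^d\le\Theta(\Lambda/32)^d$.

For each rack, a layer of level $s+d$ occurs directly in at most $2(\mu(I_e)/h_d+2)+2\le8\ell(e)/h_d$ forms, because $\ell(e)\ge h_d$. So the absolute values of all coefficients of $\xi_{g,c}$ sum to at most
$$\sum_d\frac4{\eta_d}\cdot\frac{8\Theta_d}{h_d}\le\frac{128\Gamma D(k+1)\alpha\Lambda}{\eta^2}\sum_d2^{-d}\le\frac12 .$$

*Rounding.* We follow [3]. Start with $X=x$, and fix each coordinate of $X$ when it becomes 0 or 1. Call a form *live* if the absolute values of its coefficients on the unfixed variables sum to more than 1.

With $n'>0$ unfixed variables, fewer than $n'/2$ forms are live. At most $n'/2$ groups have an unfixed variable, since each such group has at least two. Move to a vertex of the polytope given by $0\le X\le1$, the fixed values, the equations $X_g(\{1,\dots,R\})=1$, and the vanishing of the live forms. There are fewer equations than unfixed variables, so a new variable becomes fixed. Repeat until $X$ is integral.

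A form changes by at most 1 after it ceases to be live. Thus all five unscaled forms end with absolute value at most $\eta_d/4$.

*The remaining moments.* Let $t\in Y'$. A layer containing exactly one of $t,t_1$ has an end in $Y'$. By (1), such layers of level $s+d$ weigh at most $\eta_dq/(4D)$. Using $X+x=\xi+2x$ and (5), we obtain
$$|A_{s,d}(t)_c-A_{s,d}(t_1)_c|\le V_{Y,c}+\eta_d/2\le3\eta_d/4 .$$
So $|A_{s,d}|\le\eta_d$ everywhere.

For $B_{s,d}$ we use induction on $d$. The bounds for $d'<d$ give $|\tau_e|\le1$ on level $s+d$, so $|\Delta_e(s)|\le D/(2q)$ when $s(g(e))<s$. Hence $|B_{s,d}(t)-B_{s,d}(t_1)|\le\eta_d/8$, and $|B_{s,d}|\le\eta_d$ everywhere. □

*Proof of Theorem 1.* The induction is complete, so all groups are assigned. Fix a moment $t$ and a rack $c$ used at $t$. All vectors below are read in coordinate $c$.

We use one consequence of (6). For any $\sigma'$, the sum of $w_ez_e$ over the layers of level at least $\sigma'$ containing a given moment changes by at most $4\eta$ during all steps $b\le\sigma'$ together.

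Among the layers containing $t$ and assigned to $c$, choose $e\in g$ of the smallest level $\sigma$. Let $p$ be a peak of $g$ in $I_e$, and let $s=s(g)\le\sigma$. Since $(x_g)_c>0$, truncation implies $H_s(p)>0$.

By Lemma 3, the levels from $s+1$ to $\sigma+1$ raise $H_s(p)$ by at most $\varepsilon/8$. Therefore
$$H_{\sigma+1}(p)\ge H_s(p)-\varepsilon/8-4\eta\ge-\varepsilon/8-4\eta .$$
Since $t\in N_\sigma(p)$, Lemma 5 and two applications of Lemma 4 give
$$H_{\sigma-1}(t)\ge-\varepsilon/8-3\delta-10\eta .$$
So the final forecasts of the layers of level at least $\sigma$ containing $t$ have weighted sum at most $1+\varepsilon/8+3\delta+14\eta$. These layers include all those assigned to $c$ at $t$. By Lemma 3, the actual demand in rack $c$ at $t$ is at most
$$1+\varepsilon/4+3\delta+14\eta\le1+\varepsilon .$$

It remains to bound the lengths of the numbers. Round the truncated targets down, and the coefficients $\kappa$ toward zero, to multiples of $2^{-P}$. Round each $x_g$ to a probability vector of such multiples without enlarging its support. For a polynomial $P$, the perturbations are absorbed by the slack in Lemmas 2, 3 and 6.

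Each $\Delta_e(s)$ is then a polynomial in $P$-bit numbers and layer weights, of degree linear in the number of steps. So it has polynomial length regardless of the earlier steps. All remaining quantities are computed from these by formulas of bounded depth. Hence the running time is polynomial. □

### 3.5 Larger Groups

The value of $\alpha$ in Theorem 1 is very small. The next result has moderate constants and allows groups of any fixed relative size below 1. It is an algorithmic form of the matrix partition argument in [1, 9, 13].

**Theorem 2.** *Let $\alpha<1$. Groups with $\alpha$-small profiles and at most $k$ batches each can be assigned in polynomial time to $R=\lceil4kL/(1-\alpha)\rceil$ racks, each of load at most 1.*

*Proof.* Let there be $n>R$ groups, as otherwise the claim is trivial. For $g\ne h$, let $a_{gh}$ be the sum of $f_h(t)$ over the starting moments $t$ of the batches of $g$, and let $a_{gg}=0$. Then $\sum_ha_{gh}\le kL$. As in Lemma 1, the system
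$$\pi_g=1+\frac1{2kL}\sum_h\pi_ha_{hg}$$
has a solution with $\pi_g\ge1$ and $\sum_g\pi_g\le2n$.

Start with any assignment. Let $\Phi$ be the sum of $\pi_ga_{gh}$ over the ordered pairs of groups sharing a rack, so $\Phi\le2nkL$. Suppose that, for some $g$, the sum of $a_{gh}$ over its rack exceeds $1-\alpha$. Then the terms involving $g$ contribute more than $(1-\alpha)\pi_g$ to $\Phi$.

Since $\sum_h(\pi_ga_{gh}+\pi_ha_{hg})\le3kL\pi_g$, there is a rack in which $g$ would contribute at most $\frac34(1-\alpha)\pi_g$. Moving $g$ there decreases $\Phi$ by at least $(1-\alpha)/4$. So after at most $2nR$ moves no such $g$ remains.

The demand in a rack is largest at the start of a batch of one of its groups. At that moment it is at most $\alpha+(1-\alpha)=1$. □

## 4 Computational Complexity

### 4.1 Hardness of Saving One More Rack

We reduce from the following problem. Guruswami and Lee [10] proved that it is NP-hard for all fixed integers $Q,q,k\ge2$.

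> **Nearly balanced coloring problem.**
> **Input:** A $Qq$-uniform hypergraph with vertex set $V$.
> **Question:** Distinguish two cases. In the positive case, $V$ has a $q$-coloring in which every hyperedge contains each color at least $Q-1$ times. In the negative case, every $k$-coloring of $V$ has a monochromatic hyperedge.

**Theorem 3.** *Fix integers $k,q\ge2$ and $\alpha>0$. It is NP-hard to distinguish instances that fit into $q$ racks from instances that do not fit into $k(q-1)$ racks. This holds with one item type, one bin per rack, $\alpha$-small groups with at most $k$ batches each, and $L\le q-1+\alpha$.*

*Proof.* Fix an integer $M\ge q$ with $q/(qM-1)\le\alpha$. Put $Q=(q-1)M$ and $r=Qq$, and take an $r$-uniform hypergraph as above.

*The tree.* We grow a rooted tree in which each node other than the root has a label in $V$ and an owner, which is a group. A node is *$v$-admissible* if $v$ is not among the labels on its path from the root, and these labels together with $v$ lie in one hyperedge.

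Start with the root and perform $kr$ rounds. In each round, consider every $v\in V$ and every $k$-tuple $(x_1,\dots,x_k)$ of $v$-admissible nodes that existed before the round, with repetitions allowed. Create a group with label $v$. Give each $x_j$ a new child that has label $v$ and is owned by this group.

A round takes a tree with $N$ nodes to one with at most $N+k|V|N^k$ nodes. The number of rounds is constant, so the tree has polynomial size.

*The instance.* The moments are the nodes in depth-first preorder, so each subtree is a time interval. Let $n$ be the number of groups, $U=n+1$ and $K=qMU-1$. A rack consists of one bin of capacity $K$, and all items have weight 1.

For each of its $k$ nodes, a group has a *burst* of $U$ items that exist during the subtree of that node. These $k$ intervals are disjoint, because the nodes were created in the same round. The group also has one *anchor* item, lasting from the start of its first burst to the end of its last. So the group has $k$ batches and must stay in one rack.

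The bursts existing at a moment belong to the nodes of one path from the root. Their labels are distinct and lie in one hyperedge. Hence every profile is at most $(U+1)/K\le\alpha$, and
$$L\le\frac{rU+n}{K}=q-1+\frac{q-1+n}{K}\le q-1+\alpha .$$

*The positive case.* Assign each group to the rack given by the color of its label. A color occurs in a hyperedge at most $r-(q-1)(Q-1)=Q+q-1\le qM-1$ times. So a rack never holds more than $(qM-1)U+n=K$ items.

*The negative case.* Suppose that there is a packing into $k(q-1)$ racks. Split the racks into $k$ classes of $q-1$ racks each. Call a class *good* for a vertex $v$ and a round if every $v$-admissible node existing before that round receives, in that round, a child with label $v$ whose owner is placed in that class.

For every $v$ and every round, some class is good. Otherwise, choose for each class $j$ a node $x_j$ witnessing that it is not good. The group created for $v$ and $(x_1,\dots,x_k)$ is placed in some class $j$ and owns a child of $x_j$, a contradiction.

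Color each vertex $v$ with a class that is good for it in at least $r$ of the $kr$ rounds. Some hyperedge is monochromatic, say with color $j$. Greedily choose distinct rounds for its $r$ vertices, so that class $j$ is good for each vertex in its round.

Go through these rounds in increasing order, starting at the root. The current node is admissible for the next vertex, so we can descend to a child with that label whose owner is in class $j$. We reach a moment at which $r$ bursts exist in the $q-1$ racks of class $j$. One of these racks holds at least $rU/(q-1)=qMU>K$ items, a contradiction. □

**Corollary 1.** *For all $k,q\ge2$ and $\alpha>0$, there is an instance with one item type, $\alpha$-small groups of at most $k$ batches and $L\le q-1+\alpha$ that requires at least $k(q-1)+1$ racks.*

*Proof.* Apply the construction to the complete $r$-uniform hypergraph on $kr$ vertices, which has no proper $k$-coloring. □

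Thus the number of racks in Theorem 1 cannot be reduced when $\varepsilon<1/q$, even without a limit on running time.

### 4.2 Approximation Ratios

Let $F^*$ denote the optimal value of the objective under consideration.

**Corollary 2.** *Consider instances with one item type whose groups are $\alpha$-small and have at most $k$ peaks.*

1. *For every $k\ge1$ and $0<\varepsilon\le1$, there is $\alpha=(\varepsilon/k)^{O(1)}$ for which polynomial-time algorithms use at most $(k+\varepsilon)F^*+1$ racks for rack minimization, and at most $(k+\varepsilon)F^*+C$ bins for bin minimization.*
2. *For $k\ge2$, every $\alpha>0$, every $\rho<k$ and every constant $b$, no polynomial-time algorithm guarantees the value $\rho F^*+b$ for either objective, unless P = NP. This holds even if $C=1$ and each group has at most $k$ batches.*

*Proof.* Apply Theorem 1 with $\varepsilon'=\varepsilon/(k+\varepsilon)$ and $q=\lceil L/(1-\varepsilon')\rceil$. It uses at most $(k+\varepsilon)L+1$ racks, while every solution uses at least $L$ racks and $CL$ bins. For the second claim, apply Theorem 3 with $q$ so large that $\rho q+b<k(q-1)+1$. □

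The same factor governs the extra resources needed for batch maximization.

**Corollary 3.** *Under the assumptions of Corollary 2(1), a polynomial-time algorithm using at most $(k+\varepsilon)R+1$ racks places at least as many batches as an optimal solution on $R$ racks. For $k,R\ge2$ and any $\alpha>0$, no polynomial-time algorithm achieves this with $k(R-1)$ racks, unless P = NP.*

*Proof.* Take the longest initial sequence of batches whose load is at most $R$. No solution on $R$ racks places more. Deleting the later batches makes every profile nonincreasing from that point on, so it creates no new peaks. Now proceed as in Corollary 2. The second claim follows from Theorem 3 with $q=R$. □

Finally, we allow arbitrary item weights. In this case, $f_g(t)$ is the total weight of the items of $g$ existing at $t$, divided by a number $K$ specified below.

**Corollary 4.** *Consider rack minimization with items of different weights.*

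1. *If all weights are at most $\beta W$, where $\beta<1$, put $K=(1-\beta)CW$. For groups as small as in Corollary 2(1) with at most $k$ peaks, a packing into at most $\frac{k+\varepsilon}{1-\beta}F^*+1$ racks can be found in polynomial time.*
2. *If the weights are arbitrary and $C\ge2$, put $K=\lfloor C/2\rfloor W/2$. For $\frac12$-small groups with at most $k$ batches, there is a polynomial-time $48k$-approximation algorithm.*

*Proof.* In both cases, a set of groups of load at most 1 can be packed into one rack. In the first case, use First Fit in order of starting moments. An item fails to fit only if every bin holds more than $(1-\beta)W$, which is impossible.

In the second case, fewer than $\lfloor C/2\rfloor$ items heavier than $W/2$ exist at any moment, so $\lfloor C/2\rfloor$ bins suffice for them. The other items fit into another $\lfloor C/2\rfloor$ bins by the first case with $\beta=1/2$.

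We have $L\le F^*/(1-\beta)$ in the first case and $L\le6F^*$ in the second. Apply Theorem 1 and Theorem 2, respectively. □

## 5 Conclusions

For one item type and sufficiently small groups, the number $k$ of demand peaks determines the worst-case cost of the cluster constraint. A load slightly below $q$ can always be packed into $k(q-1)+1$ racks in polynomial time. For $k,q\ge2$, using fewer racks is sometimes impossible, and it is NP-hard even when $q$ racks suffice. Together with Theorem 2 and Corollary 4, this gives the constant-factor special cases asked for in [4].

The exact result needs a very small $\alpha$, which we did not optimize. For groups of at most $k\ge2$ batches occupying up to half a rack, our bounds place the best ratio for one item type between $k$ and $8k$. Its exact value is open, as is the exact threshold for arbitrary weights. All our algorithms are offline.
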